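# The Spectral Capacity of a Network: Counting and Finding Robust Conventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson and Storms define the communities, or atoms, of a network through its robust conventions: the patterns of behavior that remain equilibria of a coordination game as the adoption threshold ranges over an interval of width $w>0$. I show that every undirected network has at most $2^H$ robust conventions, where
$$H=\min_{-1\le\theta<w}\ \sum_k \frac{(\lambda_k-\theta)_+}{w-\theta}$$
and the $\lambda_k$ are the eigenvalues of its degree-normalized adjacency matrix. For each fixed interval $[a,b]\subset(0,1)$ with rational endpoints, networks with arbitrarily large $H$ attain this bound up to a constant factor. For such intervals, a randomized algorithm lists all robust conventions of an $n$-person network, and hence its atoms, in time $2^Hn^{O(1)}$. Under the randomized Strong Exponential Time Hypothesis, the base 2 cannot be lowered. The algorithm simulates logit learning with payoff shocks tuned to the spectrum. The counting bound extends to strict equilibria with prescribed margins in every finite game with pairwise interactions.

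**JEL Classification Codes:** C62, C72, C73, D85

**Keywords:** Social Networks, Conventions, Atoms, Community Detection, Games on Networks, Multiple Equilibria, Eigenvalues, Learning

## 1 Introduction

When people want to act as their friends do, a single network can sustain many patterns of behavior. One set of families sends its children to college and another does not, or one group of firms moves to a new standard while another keeps the old one. Anyone who hopes to predict or influence such behavior needs to know how many of these patterns there are and what they look like.

For example, consider an agency promoting a technology that people adopt once a large enough share of their friends have done so. The agency has mapped the network, but knows only that the critical share is between forty and sixty percent. It would like a list of the patterns of adoption that are self-sustaining throughout that range. Jackson and Storms (2023) call these *robust conventions*. They call the groups of people who act alike in all of them *atoms*, and propose the atoms as a behavioral definition of a network's communities.

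Jackson and Storms describe the atoms of large stochastic block models. For a general network they observe that finding the atoms is NP-hard. Their polynomial-time guarantee applies when the atoms are generated by conventions that grow from boundedly many seeds, a property that is itself hard to check. This leaves two basic questions. Which observable feature of a network limits the variety of behavior that it can robustly sustain? And when can that behavior be listed?

I answer both with one number, which I call the network's *spectral capacity* $H$. It is computed from the eigenvalues of the network and the width $w$ of the range of thresholds. Roughly, it is a weighted count of the eigenvalues that are near or above $w$.

The first theorem states that there are at most $2^H$ robust conventions. It needs no model of network formation and no assumption on degrees. If a network has only a few eigenvalues above $w/2$, then the number of its robust conventions is bounded however many people it contains. Conventions are counted exactly, so two that differ on a handful of people count as two. Without robustness no such statement holds: even nearly complete networks can have exponentially many conventions.

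The second theorem shows how to reach the conventions. Suppose that people learn by a logit rule, and that their payoffs are hit by common shocks aligned with the leading eigenvectors. With suitable parameters, and starting from indifference, the process converges to *each* robust convention with probability at least $2^{-H-\varepsilon}$.

The third theorem concerns computation for a fixed closed interval of thresholds with rational endpoints. Repeated simulation of the learning process finds all robust conventions and atoms, with high probability, in time $2^Hn^{O(1)}$. Under a standard hypothesis of complexity theory, the base 2 is optimal even for deciding whether two given people share an atom.

I also show that a survey of about $H\log H$ people identifies the prevailing robust convention with high probability, and I extend the count to approximate conventions and to other games. Proofs are in the appendix.

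**The Related Literature.** The model comes from Morris (2000), and robust conventions and atoms from Jackson and Storms (2023).

Eigenvalue conditions for a *unique* equilibrium are central to the study of network games (Ballester, Calvó-Armengol, and Zenou, 2006; Bramoullé, Kranton, and D'Amours, 2014; Parise and Ozdaglar, 2019). My starting point, adding the incentive constraints of two equilibria, is the usual route to uniqueness and goes back to Rosen (1965). The contribution here is to bound the number of equilibria by the extent to which the uniqueness argument fails.

The closest counting results that I know grow with the population. Spink (2013) shows that a quadratic function on the $n$-cube has at most $\binom{n}{\lfloor n/2\rfloor}$ strict local maxima. Balcan et al. (2013) use a robustness gap to bound and enumerate "self-determined communities," a different notion in which votes are scaled by the size of the community. Their bound is a power of $n$. In the other direction, Boudourides (2026) constructs $2^m$ stable states from $m$ weakly coupled blocks in a continuous threshold model.

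Graphs with few large eigenvalues are known to admit good *approximation* algorithms, often based on searching the leading eigenspace (Kolla, 2011; Arora, Barak, and Steurer, 2015). They also admit sampling algorithms for spin systems (Koehler, Lee, and Risteski, 2022). Narang (2026) enumerates stable spin configurations subject to a budget on the size of the cut. The list produced here is exact and needs no such budget.

Several techniques are borrowed. The entropy inequality in Theorem 1 has the Brascamp–Lieb form (Carlen and Cordero-Erausquin, 2009). Its proof perturbs a distribution by linear tilts, as in Gohari and Anantharam (2012) and Chen and Eldan (2022). The learning process is a variant of that of Mertikopoulos and Moustakas (2010), who prove that strict equilibria are locally stochastically stable. I analyze it with the classical Lyapunov function for replicator dynamics (Hofbauer and Sigmund, 1998). The pairing of a counting bound with a sampler that finds every solution at the matching rate follows the pattern of Paturi, Pudlák, and Zane (1999).

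## 2 A Model

### 2.1 Networks

A network $g$ is a simple undirected graph on the agents $N=\{1,\dots,n\}$. Its adjacency matrix is $G$. Every agent has degree $d_i\ge1$, and $D$ is the diagonal matrix of degrees. The symmetric matrix $P=D^{-1/2}GD^{-1/2}$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$, with orthonormal eigenvectors $\phi_1,\dots,\phi_n$. The matrix $D^{-1}G$, which averages over friends, has the same eigenvalues.

I identify a set $S\subset N$ with its indicator vector $x$, and write $s_i(S)=(Gx)_i/d_i$ for the share of $i$'s friends in $S$. Throughout, $t_+=\max(t,0)$, the Euclidean norm is $|\cdot|$, and $\operatorname{Ent}$ is Shannon entropy with natural logarithms. For a symmetric matrix $X$, the matrix $X_+$ is obtained by replacing its negative eigenvalues with zero.

### 2.2 Robust Conventions and Atoms

A set $S$ of adopters is a *convention* for the threshold $q$ if $s_i(S)\ge q$ for $i\in S$ and $s_i(S)<q$ for $i\notin S$.

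Let $Q\subset(0,1)$ be an interval with endpoints $a<b$ and width $w=b-a$. A *robust convention* is a set that is a convention for every $q\in Q$. Any such set satisfies
$$s_i(S)\ge b\ \text{ for } i\in S,\qquad s_i(S)\le a\ \text{ for } i\notin S. \tag{1}$$
When $Q=[a,b]$, robustness is equivalent to (1) with the second inequality strict. I call $Q$ *rational* if $Q=[a,b]$ with rational $0<a<b<1$.

Two agents are in the same *atom* if no robust convention contains exactly one of them.

### 2.3 Spectral Capacity

For a level $\theta\in[-1,w)$, let
$$H_\theta=\sum_{k=1}^n\frac{(\lambda_k-\theta)_+}{w-\theta},\qquad\text{and let}\qquad H=\min_{-1\le\theta<w}H_\theta .$$
The number $H$ is the *spectral capacity* of $g$ at width $w$. The minimum exists: as $\theta\uparrow w$, $H_\theta$ diverges if $w<1$ and is eventually constant if $w=1$. Since $\lambda_1=1$ and $P$ has trace zero, $1\le H\le H_{-1}=n/(1+w)$.

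The capacity can be divided among the agents. Agent $i$'s *leverage* at level $\theta$ is
$$\ell_i=\sum_k\frac{(\lambda_k-\theta)_+}{w-\theta}\,\phi_k(i)^2,\qquad\text{so that}\qquad\sum_i\ell_i=H_\theta .$$

Finally, let $B=\big((P-\theta I)_+\big)^{1/2}D^{1/2}$, with columns $z_1,\dots,z_n$. Then $|z_i|^2=(w-\theta)d_i\ell_i$. Because $P-\theta I\preceq(P-\theta I)_+$,
$$f^\top Gf\le|Bf|^2+\theta\sum_id_if_i^2\qquad\text{for all } f\in\mathbb R^n. \tag{2}$$

## 3 Using the Spectrum to Count a Network's Conventions

### 3.1 The Main Bound

**Theorem 1.** *Consider any network and any interval $Q\subset(0,1)$ of width $w>0$.*

- *There are at most $2^H$ robust conventions.*
- *More strongly, for every level $\theta$, every random robust convention $X\in\{0,1\}^n$ satisfies*
$$\operatorname{Ent}(X)\le\sum_i\ell_i\operatorname{Ent}(X_i). \tag{3}$$
- *The bound $2^H$ holds with equality for every network when $Q=(0,1)$. For every rational $Q$ and every integer $k\ge1$, some connected network has at least $2^k$ robust conventions and $H\le k+3/w$.*

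When $Q=(0,1)$, the robust conventions are the unions of components, and $H$ is the multiplicity of the eigenvalue 1. Theorem 1 thus extends the familiar link between components and the spectrum to every degree of robustness. Its last part shows that, for each rational $Q$, the bound cannot be improved by more than a factor of $2^{3/w}$.

The proof has two steps. If $x$ and $y$ are robust conventions, then every agent who acts differently in them must see a shift of at least $w$ in the share of her friends who adopt. This forces a definite part of $x-y$ to lie along the leading eigenvectors. A packing argument in the leading eigenspace would now bound the number of conventions that are far apart. It would not give an exact count, since conventions may differ on groups of any size.

The second step treats all sizes at once. I take the distribution that comes closest to violating a slightly relaxed form of (3). Unless it is concentrated on one convention, it can be tilted along the leading eigenvectors to come closer still.

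### 3.2 Networks with Few Conventions

**Corollary 1.** *If at most $K$ eigenvalues exceed some $\theta\in[-1,w)$, then $H\le K(1-\theta)/(w-\theta)$. Also, in every network,*
$$H\le\frac{2}{w^2}\sum_{ij\in g}\frac1{d_id_j}\le\frac{n}{w^2\min_id_i}.$$
*The number of atoms is at most $2^{2^H}$.*

For fixed $w$, then, the numbers of robust conventions and atoms are bounded independently of $n$ in any network where everyone is linked to a fixed fraction of the population. The same holds with high probability in a block model with a fixed number $K$ of blocks and expected degrees growing faster than $\log n$, since all but $K$ eigenvalues then tend to zero (Chung and Radcliffe, 2011).

Robustness cannot be dropped. Delete $n/4$ disjoint four-cycles from the complete network, and choose one pair of opposite agents from each deleted cycle. Each chosen agent has $n/2-1$ chosen friends out of $n-3$, and every other agent has $n/2-2$. So this nearly complete network has at least $2^{n/4}$ conventions at $q=1/2$.

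### 3.3 Inferring a Convention from a Survey

Inequality (3) says that uncertainty about the whole society must show up as uncertainty about agents with high leverage. This tells a researcher whom to observe.

**Corollary 2.** *Let the prevailing convention be drawn from any prior on the robust conventions, let $0<\varepsilon<1$, and take $\theta$ with $H_\theta=H$. Sample $\lceil H\ln(H/\varepsilon)\rceil$ agents independently, choosing $i$ with probability $\ell_i/H$, and observe their behavior. With probability at least $1-\varepsilon$, the convention with the highest posterior probability is correct about all $n$ agents.*

## 4 Using Learning Dynamics to Find the Atoms

A short list of conventions could still be hard to locate among the $2^n$ sets of agents. I next describe a learning process that finds every one of them.

### 4.1 Shocks and Dynamics

Fix a level $\theta$ and let $q=(a+b)/2$. Agent $i$ keeps a score $u_i$, her accumulated gain from adopting, and adopts with probability
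$$p_i=\frac1{1+e^{-u_i/\tau_i}},$$
where $\tau_i>0$ is her temperature. Scores evolve according to
$$du_i=\beta_i(p)\,dt+\sqrt2\,\langle z_i,dW\rangle,\qquad \beta_i(p)=(Gp)_i-qd_i+h_i\left(p_i-\tfrac12\right), \tag{4}$$
where $W$ is a standard Brownian motion in $\mathbb R^n$.

The term $(Gp)_i-qd_i$ is the expected gain from adopting in the coordination game. The coefficient $h_i$ measures habit and may have either sign. The noise consists of one common shock for each eigenvalue above $\theta$. The parameters are required to satisfy
$$\frac{|z_i|^2}{\tau_i}-\theta d_i\ \le\ h_i\ <\ (w-2\theta)d_i . \tag{5}$$
Such an $h_i$ exists exactly when $\tau_i>\ell_i$.

**Theorem 2.** *Consider any network and any interval $Q\subset(0,1)$ of width $w>0$, and suppose that (5) holds. Then, from any initial scores, every robust convention $S$ satisfies*
$$\Pr\big(p(t)\to\mathbf 1_S\big)\ \ge\ \prod_{i\in S}p_i(0)^{\tau_i}\prod_{i\notin S}\big(1-p_i(0)\big)^{\tau_i}.$$
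*In particular, for every $\varepsilon>0$ the parameters can be chosen so that, starting from $u=0$, the process converges to each robust convention with probability at least $2^{-H-\varepsilon}$.*

The process uses the network and $Q$, but no information about the conventions. Since it cannot converge to two different limits, Theorem 2 gives a second proof of the bound $2^H$.

The reason that the shocks help is as follows. Far from a convention, payoffs may push behavior away from it. By (1) and (2), this push comes from disagreement along the leading eigenvectors. Shocks in those directions move many agents toward the convention together, and the chance of such a move offsets the adverse push.

Habit is not essential. If $0<\theta<w/2$ and $\tau_i>\ell_i(w-\theta)/\theta$, then $h_i=0$ satisfies (5). Letting $\theta\uparrow w/2$, plain logit learning achieves the guarantee with $H_{w/2}$ in place of $H$.

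### 4.2 The Algorithm

The algorithm simulates (4) in discrete time. The step size $\eta$ and horizon $T$ are given in the appendix, and both $1/\eta$ and $T$ are polynomial in $n$.

1. Find $\theta$ with $H_\theta\le H+1$. Set $\tau_i=\ell_i+1/n$ and $h_i=|z_i|^2/\tau_i-\theta d_i$.
2. Starting from $u=0$, make $T$ updates $u\leftarrow u+\frac12\eta^2\beta(p)+\eta B^\top\xi$, each with a fresh uniform $\xi\in\{-1,1\}^n$. At each time $0,\dots,T$, record the set $\{i:u_i>0\}$ if it is a robust convention.
3. Repeat step 2 independently $O(n2^H)$ times.
4. Group together the agents whom no recorded convention separates.

The lower bound below assumes the randomized Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001). It states that for every $\varepsilon>0$ there is a clause length for which no bounded-error algorithm decides the satisfiability of $k$-variable CNF formulas in time $O(2^{(1-\varepsilon)k})$.

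**Theorem 3.** *Fix a rational interval $Q$.*

- *On every network, the algorithm runs in time $2^Hn^{O(1)}$. With probability at least $1-2^{-n}$, it returns exactly the robust conventions and the atoms.*
- *Under the randomized Strong Exponential Time Hypothesis, for no $\varepsilon>0$ can a bounded-error algorithm decide whether two given agents share an atom, on all networks, in time $2^{(1-\varepsilon)H}n^{O(1)}$.*

By Corollary 1, the atoms can be found in polynomial time whenever $O(\log n)$ eigenvalues exceed a fixed $\theta<w$. This includes every network with minimum degree of order at least $n/\log n$. They can be found in time $2^{o(n)}$ whenever the minimum degree tends to infinity. Since $H$ is easy to compute, a researcher knows in advance how long the search must run.

The lower bound concerns a yes-or-no question, so it does not come from the time needed to write out a long list.

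## 5 Approximate Conventions and Other Extensions

### 5.1 Allowing for Marginal Agents

In data, a few agents may violate (1). Define the *deficit* of a set $S$ to be the total number of friends by which agents miss their requirements:
$$\sum_{i\in S}d_i\big(b-s_i(S)\big)_++\sum_{i\notin S}d_i\big(s_i(S)-a\big)_+ .$$

**Proposition 1.** *For every level $\theta$ and every $\delta>0$, there is a list of at most $4^{H_\theta}$ sets with the following property. Every set with deficit at most $\delta$ differs from some set on the list only on agents whose degrees sum to less than $4\delta/(w-\theta)$.*

The bound on the length of the list does not depend on $\delta$.

### 5.2 Other Games

In a *pairwise game*, each agent chooses an action $x_i$ from a finite set and receives
$$U_i(x)=v_i(x_i)+\sum_{j\ne i}M_{(i,x_i),(j,x_j)}.$$
The matrix $M$ is indexed by agent–action pairs. Its diagonal blocks are zero, and it is otherwise arbitrary. This allows for directed and weighted networks, individual thresholds, and any mix of complements and substitutes. Given margins $\gamma_i>0$, call a pure equilibrium *$\gamma$-strict* if every deviation to another action costs agent $i$ at least $\gamma_i$.

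**Theorem 4.**

- *In a pairwise game, let $\Gamma$ be the diagonal matrix with entry $\gamma_i$ at each action of agent $i$, and let $\mu_k$ be the eigenvalues of $\frac12\Gamma^{-1/2}(M+M^\top)\Gamma^{-1/2}$. For every $\theta<1$, the number of $\gamma$-strict equilibria is at most $2^{\sum_k(\mu_k-\theta)_+/(1-\theta)}$.*
- *Let the agents in a network choose among $m$ actions, and let $0<w\le1$. There are at most $m^H$ profiles in which, for every agent, the share of her friends using her action exceeds the share using each other action by at least $w$.*

When $M+M^\top=0$, the first bound equals one at $\theta=0$. This recovers the fact that a pairwise zero-sum game has at most one strict equilibrium.

## 6 Concluding Remarks

Atoms were proposed as an alternative to communities defined by graph statistics such as the spectrum. The two approaches turn out to be closely connected. Eigenvalues do not determine the atoms, which change with the location of $Q$ as well as its width. But they give a sharp limit on the number of robust conventions, and the eigenvectors guide an exact search for them.

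The results have limits. Capacity is an upper bound, and a network with large $H$ need not have many robust conventions. In a network made of many small tight clusters, $H$ is of order $n$. The polynomial factor in Theorem 3 is large, and I have not optimized it or tested the algorithm on data.

Two questions seem especially worth pursuing. If $K$ eigenvalues are near 1 and the rest are near 0, then $H$ is about $K/w$. I do not know whether the exponent can be reduced to order $K\log(1/w)$ for such spectra as $w\to0$. Also, the guarantee in Theorem 2 improves most when agents with high leverage start out inclined toward a target convention. Whether leverage is a good guide to seeding under ordinary best responses remains open.

## Appendix: Proofs

### Proof of Theorem 1

The proof uses two lemmas. The first is the entropy inequality, in a form that allows for many actions.

**Lemma 1.** *Let $A_1,\dots,A_n$ be finite sets, let $\pi_i>0$, and let $Z_i:A_i\to\mathbb R^r$. Write $Z(x)=\sum_iZ_i(x_i)$ and*
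$$\omega_i=\frac1{\pi_i}\max_{\alpha,\alpha'\in A_i}|Z_i(\alpha)-Z_i(\alpha')|^2 .$$
*Suppose that $\mathcal X\subset\prod_iA_i$ satisfies*
$$|Z(x)-Z(y)|^2\ge\sum_{i:\,x_i\ne y_i}\pi_i\qquad\text{for all }x,y\in\mathcal X. \tag{6}$$
*Then every random element $X$ of $\mathcal X$ satisfies $\operatorname{Ent}(X)\le\sum_i\omega_i\operatorname{Ent}(X_i)$. In particular, $|\mathcal X|\le\prod_i|A_i|^{\omega_i}$.*

**Proof of Lemma 1.** Assume that $\mathcal X$ is nonempty, and fix $c>1$. For $X$ with distribution $\nu$ on $\mathcal X$, let
$$\Phi(\nu)=c\sum_i\omega_i\operatorname{Ent}(X_i)-\operatorname{Ent}(X).$$
This function is continuous on a simplex, so it has a minimizer $\nu$. It suffices to show that $\nu$ is a point mass. Then $\Phi\ge0$ everywhere, and letting $c\downarrow1$ gives the inequality. The bound on $|\mathcal X|$ follows by taking $X$ uniform.

Suppose that $\nu$ is not a point mass. Let $X,X'$ be independent draws from $\nu$, and define
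$$\rho_i=\Pr(X_i\ne X_i'),\qquad Y_i=Z_i(X_i)-\mathbb EZ_i(X_i),\qquad Y=\sum_iY_i,$$
$$V=\mathbb E|Y|^2,\qquad V_i=\mathbb E\,\big|\mathbb E[Y\mid X_i]\big|^2 .$$
By (6),
$$V=\tfrac12\mathbb E|Z(X)-Z(X')|^2\ge\tfrac12\sum_i\pi_i\rho_i>0 .$$
Similarly, $\mathbb E|Y_i|^2=\frac12\mathbb E|Z_i(X_i)-Z_i(X_i')|^2\le\frac12\pi_i\rho_i\omega_i$. Since $Y_i$ is a function of $X_i$, two applications of the Cauchy–Schwarz inequality give
$$V=\sum_i\mathbb E\big\langle Y_i,\mathbb E[Y\mid X_i]\big\rangle\le\sum_i\big(\tfrac12\pi_i\rho_i\big)^{1/2}(\omega_iV_i)^{1/2}\le V^{1/2}\Big(\sum_i\omega_iV_i\Big)^{1/2}.$$
Therefore
$$0<V\le\sum_i\omega_iV_i . \tag{7}$$

Let $Y^k(x)$ be the $k$th coordinate of $Z(x)-\mathbb EZ(X)$. For small $t$ of either sign,
$$\nu^k_t(x)=\nu(x)\big(1+tY^k(x)\big)$$
is a probability distribution with the same support as $\nu$. The second derivative of its entropy at $t=0$ is $-\mathbb E[(Y^k)^2]$. Its $i$th marginal gives $\alpha$ the probability $\Pr(X_i=\alpha)\big(1+t\,\mathbb E[Y^k\mid X_i=\alpha]\big)$. So the second derivative of that marginal's entropy is $-\mathbb E\big[(\mathbb E[Y^k\mid X_i])^2\big]$. Summing over $k$ and using (7),
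$$\sum_{k=1}^r\frac{d^2}{dt^2}\Phi(\nu_t^k)\Big|_{t=0}=V-c\sum_i\omega_iV_i<0 .$$
At a minimizer, every term on the left is nonnegative. This is a contradiction. ∎

The second lemma supplies both the extremal networks and the reduction for Theorem 3. Say that a set $J$ *splits* a set $E$ if both $E\cap J$ and $E\setminus J$ are nonempty.

**Lemma 2.** *Fix a rational $Q$. Given $k\ge1$ and nonempty sets $E_1,\dots,E_m\subset\{1,\dots,k\}$, where $m\ge0$, one can construct in time polynomial in $k+m$ a connected network, with two distinguished agents $i_1,i_0$, such that:*

1. *no robust convention contains $i_0$ but not $i_1$;*
2. *the robust conventions containing $i_1$ but not $i_0$ are in bijection with the sets $J\subset\{1,\dots,k\}$ that split every $E_r$;*
3. *$H\le k+3/w$.*

**Proof of Lemma 2.** Let $d=C(k+m+1)^2$, where $C$ is a large integer depending only on $Q$, chosen so that $aC$ and $bC$ are integers. The network has four kinds of agents:

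- two *anchors* $K_1\ni i_1$ and $K_0\ni i_0$, which are cliques of size $n_1$;
- $k$ *blocks*, which are cliques of size $L=wd+2m+2$;
- for each $r\le m$, a *lower checker* and an *upper checker*, each linked to one member of block $j$ for every $j\in E_r$;
- one *guard*.

Let $n_0=kL+2m+1$ be the number of agents outside the anchors. Choose $n_1\ge\max(d,7)$, of polynomial size, so that
$$\frac{n_0+1}{n_1-1}<\min\{a,\,1-b,\,w/2\}\qquad\text{and}\qquad n_0\sqrt{\frac{d}{n_1-1}}\le\frac13 .$$

Let $I=\{ad,\dots,bd-1\}$. In a robust convention, an agent of degree $d$ adopts if her number of adopting friends is above $I$ and abstains if it is below $I$. That number cannot lie in $I$. Put $e=ad$ if $a+b\le1$, and $e=bd-1$ otherwise. For large $C$, in either case $e\in I$ and $d-e\notin I$.

Link the agents outside the anchors to the following numbers of members of $K_1$:

| Agent | Links to $K_1$ |
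|---|---|
| block member | $ad-2m-1$ |
| lower checker $r$ | $bd-1$ |
| upper checker $r$ | $ad-\lvert E_r\rvert$ |
| guard | $d-e$ |

Then link each of these agents to enough members of $K_0$ to make her degree exactly $d$. For large $C$ all of these numbers of links are positive, so the network is well defined and connected.

*The anchors.* A member of an anchor has at most $n_0$ outside links. Her share of adopting friends is therefore within $(n_0+1)/(n_1-1)$ of the fraction of her anchor that adopts. The shares of two members of an anchor thus differ by less than $w$, so each anchor is unanimous in every robust convention. Conversely, the members of a unanimous anchor meet their conditions whatever the other agents do.

*Part 1.* If $K_0$ adopts and $K_1$ does not, then the guard has $e\in I$ adopting friends. This is impossible.

*Part 2.* Suppose that $K_1$ adopts and $K_0$ does not. Since $d-e\notin I$, the guard has exactly one admissible action.

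The numbers of adopting friends of two members of a block differ by at most $2m+1<wd$, so every block must be unanimous. Each member of an adopting block has at least $(L-1)+ad-2m-1=bd$ adopting friends. Each member of an abstaining block has at most $(ad-2m-1)+2m=ad-1$. So any set $J$ of blocks may adopt, whatever the checkers do.

Given $J$, lower checker $r$ has $bd-1+|E_r\cap J|$ adopting friends, and upper checker $r$ has $ad-|E_r\setminus J|$. Both numbers avoid $I$ exactly when $J$ splits $E_r$, and the checkers' actions are then determined. This gives the bijection.

*Part 3.* The function $\operatorname{tr}X_+=\max\{\operatorname{tr}(XY):0\preceq Y\preceq \mathrm{Id}\}$ is monotone and subadditive on symmetric matrices. Write $P$ as a sum with one term for each block, one for each anchor, and one for each remaining link.

The term for a clique $K$ is dominated by the rank-one matrix with entries $(d_id_j)^{-1/2}$ on $K\times K$. It therefore contributes at most $\sum_{i\in K}1/d_i$. A single link $ij$ contributes $(d_id_j)^{-1/2}$. There are at most $2mk$ links between checkers and blocks, and at most $n_0d$ links between the anchors and other agents. Hence, for large $C$,
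$$\operatorname{tr}P_+\le\frac{kL}{d}+\frac{2mk}{d}+\frac{2n_1}{n_1-1}+\frac{n_0d}{\sqrt{d(n_1-1)}}\le wk+\frac{k(4m+2)}{d}+\frac73+\frac13\le wk+3 .$$
So $H\le H_0=\operatorname{tr}P_+/w\le k+3/w$. ∎

I now complete the proof of Theorem 1. Let $x,y$ be robust conventions, and let $f=x-y$. By (1), $(Gf)_i\ge wd_i$ where $f_i=1$, and $(Gf)_i\le-wd_i$ where $f_i=-1$. So $f^\top Gf\ge w\sum_id_if_i^2$, and (2) gives
$$|Bf|^2\ge(w-\theta)\sum_{i:\,x_i\ne y_i}d_i .$$
Apply Lemma 1 with $A_i=\{0,1\}$, $Z_i(x_i)=x_iz_i$, and $\pi_i=(w-\theta)d_i$. Then $\omega_i=\ell_i$, which gives (3) and the bound $2^{H_\theta}$ for every $\theta$.

If $Q=(0,1)$ and the network has $K$ components, then its robust conventions are the $2^K$ unions of components. The eigenvalue 1 has multiplicity $K$, so $H_\theta\ge K$, with equality when $\theta\ge\lambda_{K+1}$. Hence $H=K$. The final claim is Lemma 2 with $m=0$. ∎

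### Proofs of Corollaries 1 and 2

The first bound in Corollary 1 follows from $\lambda_k\le1$. For the second, take $\theta=w/2$ and use $(2t-1)_+\le t^2$ to get $H\le\sum_k\lambda_k^2/w^2$. Moreover,
$$\sum_k\lambda_k^2=\operatorname{tr}P^2=2\sum_{ij\in g}\frac1{d_id_j}\le\frac{n}{\min_id_i}.$$
An atom is determined by the set of robust conventions that contain it, which gives the last bound.

For Corollary 2, let $X$ be the random convention and let $J$ be a set of agents. Conditional on their behaviors $X_J$, the vector $X$ is still a random robust convention. So (3) gives
$$\operatorname{Ent}(X\mid X_J)\le\sum_i\ell_i\operatorname{Ent}(X_i\mid X_J).$$
Observing agent $i$ lowers the conditional entropy of $X$ by $\operatorname{Ent}(X_i\mid X_J)$. Each sampled agent therefore multiplies the expected conditional entropy by at most $1-1/H$. The initial entropy is at most $H\ln2$, so the expected final entropy is at most $\varepsilon$.

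A distribution whose largest probability is $p^*$ has entropy at least $-\ln p^*\ge1-p^*$. The probability of error is thus at most $\varepsilon$. ∎

### Proof of Theorem 2

Fix a robust convention $S$, with indicator $x$. Define
$$\psi(u)=\sum_i\Big(x_iu_i-\tau_i\ln\big(1+e^{u_i/\tau_i}\big)\Big),\qquad F(u)=e^{\psi(u)}=\prod_{i\in S}p_i^{\tau_i}\prod_{i\notin S}(1-p_i)^{\tau_i}.$$
Write $f=x-p$ and $\sigma_i=p_i(1-p_i)$. Then $\nabla\psi=f$, and the Hessian of $\psi$ is diagonal with entries $-\sigma_i/\tau_i$. The generator of (4) therefore sends $F$ to $FR$, where
$$R(u)=\langle\beta(p),f\rangle+|Bf|^2-\sum_i\frac{|z_i|^2}{\tau_i}\sigma_i .$$

**Lemma 3.** *Under (5), $R(u)\ge\frac12\sum_ic_i|x_i-p_i|$ for all $u$, where $c_i=(w-2\theta)d_i-h_i>0$.*

**Proof of Lemma 3.** Since $f_i\ge0$ on $S$ and $f_i\le0$ off $S$, (1) gives
$$\big((Gx)_i-qd_i\big)f_i\ge\tfrac w2d_i|f_i|.$$
Using $Gp=Gx-Gf$ and (2),
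$$\sum_i\big((Gp)_i-qd_i\big)f_i+|Bf|^2\ \ge\ \sum_i\Big(\tfrac w2d_i|f_i|-\theta d_if_i^2\Big).$$
Checking the cases $x_i=0$ and $x_i=1$ shows that
$$f_i^2=|f_i|-\sigma_i,\qquad\big(p_i-\tfrac12\big)f_i=\sigma_i-\tfrac12|f_i| .$$
Substituting these identities,
$$R\ge\frac12\sum_i\big((w-2\theta)d_i-h_i\big)|f_i|+\sum_i\Big(\theta d_i+h_i-\frac{|z_i|^2}{\tau_i}\Big)\sigma_i .$$
The last sum is nonnegative by (5). ∎

Equation (4) has a bounded Lipschitz drift and constant noise coefficients, so it has a unique solution for all time. Write $F_t=F(u(t))$ and $R_t=R(u(t))$. By Itô's formula, and since $\nabla F$ is bounded, $F_t-\int_0^tF_sR_s\,ds$ is a martingale.

By Lemma 3, $F_t$ is then a submartingale with values in $(0,1)$. It converges almost surely to a limit $F_\infty$, and
$$\mathbb EF_\infty\ge F_0,\qquad\mathbb E\int_0^\infty F_sR_s\,ds\le1 .$$
On the event $F_\infty>0$, it follows that $\int_0^\infty R_s\,ds<\infty$ almost surely. By Lemma 3, $p(t)\to x$ along some sequence of times tending to infinity, and so $F_\infty=1$. This in turn forces $p(t)\to x$. Hence
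$$\Pr\big(p(t)\to x\big)\ge\Pr(F_\infty>0)\ge\mathbb EF_\infty\ge F_0 .$$
For the last statement of the theorem, take $\theta$ with $H_\theta=H$, take $\tau_i=\ell_i+\varepsilon/n$, and take any $h_i$ satisfying (5). Then $F(0)=2^{-H-\varepsilon}$. ∎

### Proof of Theorem 3

*Parameters.* A minimizing level satisfies $(1-w)/(w-\theta)\le H\le n$, so it lies in $[-1,\,w-(1-w)/n]$. On this interval, $H_\theta$ has a polynomially bounded Lipschitz constant. A grid search therefore finds a rational $\theta$ in the interval with $H_\theta\le H+1$.

The choices in step 1 satisfy (5), and
$$\tfrac1n\le\tau_i\le n+2,\qquad\sum_i\tau_i\le H+2,\qquad|z_i|^2\le2n,\qquad|\beta_i|\le3n .$$
The coefficients in Lemma 3 are
$$c_i=\frac{(w-\theta)d_i}{n\tau_i}\ge\frac{1-w}{n^2(n+2)} .$$
Fix a robust convention $S$, and define $\psi$, $F$, $f$, $\sigma_i$, and $R$ as above. If $\{i:u_i>0\}\ne S$, then $|f_i|\ge1/2$ for some $i$, and so
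$$R(u)\ge\kappa:=\frac{1-w}{4n^2(n+2)} . \tag{8}$$

*One step.* Let $v=\frac12\eta^2\beta(p)+\eta B^\top\xi$, with $\eta\le1/(3n^2)$. Then $\|v\|_1\le3\eta n^2\le1$. The function $\psi$ is a sum of functions of one coordinate each, whose first three derivatives are bounded in absolute value by $1$, $n$, and $n^2$. Taylor's theorem gives
$$\frac{F(u+v)}{F(u)}=1+\langle f,v\rangle+\frac12\Big(\langle f,v\rangle^2-\sum_i\frac{\sigma_i}{\tau_i}v_i^2\Big)+O\big(n^2\|v\|_1^3\big),$$
with an absolute implied constant. Since $\xi$ has mean zero and identity covariance,
$$\frac{\mathbb EF(u+v)}{F(u)}=1+\tfrac12\eta^2R(u)+O(\eta^3n^8).$$
Take $\eta=c\kappa/n^8$, for a small absolute rational constant $c>0$. Whenever (8) holds, the right side is at least $1+\eta^2\kappa/3$.

Exact arithmetic is not needed. Since $\psi$ is 1-Lipschitz in the $\ell^1$ norm, computing $v$ to within $\eta^2\kappa/100$ in that norm leaves an expected growth factor of at least $1+\zeta$, where $\zeta=\eta^2\kappa/4$. Over polynomially many steps the scores stay polynomially bounded. So this accuracy requires only inverse-polynomial accuracy in $B$, $\tau$, and $h$. That can be achieved in polynomial time, for instance by approximating $t\mapsto\sqrt{(t-\theta)_+}$ uniformly on $[-1,1]$ by a polynomial and evaluating it at $P$.

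*One run.* Let $t^*$ be the first time at which $\{i:u_i>0\}=S$, and let $T=\lceil(n+3)/\zeta\rceil$. By the one-step bound,
$$(1+\zeta)^{-\min(t,t^*)}\,F\big(u(\min(t,t^*))\big)$$
is a submartingale. Since $F\le1$ and $1+\zeta\ge2^\zeta$,
$$2^{-H-2}\le F(0)\le\Pr(t^*\le T)+(1+\zeta)^{-T}\le\Pr(t^*\le T)+2^{-n-3}.$$
As $H\le n$, a run records $S$ with probability at least $2^{-H-3}$.

*Repetition.* Compute an integer $H'$ with $H\le H'\le H+3$, and make $16n2^{H'}$ runs. A given robust convention is missed with probability at most $e^{-2n}$. The probability that any is missed is at most $2^ne^{-2n}\le2^{-n}$. Each candidate set is tested exactly, so nothing else is recorded. Refining a partition of $N$ by each recorded set gives the atoms within the stated time.

*The lower bound.* The Set Splitting problem asks whether some $J\subset\{1,\dots,k\}$ splits each of the given sets $E_1,\dots,E_m$. Cygan et al. (2016) prove that an algorithm for it with running time $2^{(1-\varepsilon)k}(k+m)^{O(1)}$, for any $\varepsilon>0$, would refute the Strong Exponential Time Hypothesis. Their reduction applies equally to bounded-error algorithms and the randomized hypothesis.

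Given an instance, build the network of Lemma 2. The agents $i_1$ and $i_0$ lie in different atoms exactly when the instance has a solution. The network has polynomial size, and $H\le k+3/w$ with $w$ fixed. An algorithm running in time $2^{(1-\varepsilon)H}n^{O(1)}$, where we may take $\varepsilon<1$, would therefore solve Set Splitting in time $2^{(1-\varepsilon)k}(k+m)^{O(1)}$. ∎

### Proof of Proposition 1

Measure the distance between two sets by the sum of the degrees in their symmetric difference. Among the sets with deficit at most $\delta$, choose a maximal family whose pairwise distances are at least $4\delta/(w-\theta)$. By maximality, this family has the required covering property.

Let $x\ne y$ belong to the family, let $f=x-y$, and let $\Delta=\sum_id_if_i^2$ be their distance. By the definition of the deficit, $f^\top Gf\ge w\Delta-2\delta$. So (2) gives
$$|Bf|^2\ge(w-\theta)\Delta-2\delta\ge\tfrac12(w-\theta)\Delta .$$
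Lemma 1, with $Z_i(x_i)=x_iz_i$ and $\pi_i=(w-\theta)d_i/2$, bounds the size of the family by $2^{2H_\theta}$. ∎

### Proof of Theorem 4

For the first part, encode each profile as a zero–one vector indexed by agent–action pairs. Let $f$ be the difference between the codes of two $\gamma$-strict equilibria $x$ and $y$. If $x_i\ne y_i$, then
$$\sum_\alpha f_{(i,\alpha)}(Mf)_{(i,\alpha)}=\big[U_i(x)-U_i(y_i,x_{-i})\big]+\big[U_i(y)-U_i(x_i,y_{-i})\big]\ge2\gamma_i .$$
Summing over $i$ gives $f^\top Mf\ge f^\top\Gamma f$.

Let $\widehat M=\frac12\Gamma^{-1/2}(M+M^\top)\Gamma^{-1/2}$ and $\widehat B=\big((\widehat M-\theta I)_+\big)^{1/2}\Gamma^{1/2}$. As in (2),
$$|\widehat Bf|^2\ge f^\top Mf-\theta f^\top\Gamma f\ge(1-\theta)f^\top\Gamma f .$$
Apply Lemma 1 with one binary coordinate for each pair $(i,\alpha)$, with $Z$ given by multiplication by $\widehat B$, and with $\pi_{(i,\alpha)}=(1-\theta)\gamma_i$. The exponents $\omega_{(i,\alpha)}$ sum to $\operatorname{tr}(\widehat M-\theta I)_+/(1-\theta)$, as required.

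For the second part, let $x,y$ be two profiles with the stated margin. For each action $\alpha$, define $f^\alpha\in\mathbb R^n$ by $f_i^\alpha=\mathbf 1\{x_i=\alpha\}-\mathbf 1\{y_i=\alpha\}$. Adding the two margin conditions for each agent with $x_i\ne y_i$ gives
$$\sum_\alpha(f^\alpha)^\top Gf^\alpha\ge2w\sum_{i:\,x_i\ne y_i}d_i .$$
Applying (2) to each $f^\alpha$,
$$\sum_\alpha|Bf^\alpha|^2\ge2(w-\theta)\sum_{i:\,x_i\ne y_i}d_i .$$
This is condition (6) with $Z_i(\alpha)=z_i\otimes e_\alpha$ and $\pi_i=2(w-\theta)d_i$, where $e_\alpha$ is the $\alpha$th unit vector of $\mathbb R^m$. Here $\omega_i\le2|z_i|^2/\pi_i=\ell_i$. Lemma 1 bounds the number of profiles by $m^{H_\theta}$ for every $\theta$. ∎
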